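# Catalyst Acceleration on Time-Varying Networks: Almost Optimal Round Complexity for Randomly Placed Strongly Convex Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a network that changes every round, minimizing an average of smooth strongly convex losses takes order $\chi\sqrt\kappa\log(1/\epsilon)$ rounds, where $\chi$ is the inverse spectral gap and $\kappa$ is the condition number. This optimal bound lets an adversary choose which client sits at which node. We show that if the clients are placed once, uniformly at random and independently of the network, then $(\chi+\sqrt{\chi\kappa})\log(1/\epsilon)$ rounds suffice, up to a factor subpolynomial in the problem parameters. No similarity between the losses is needed. More generally, the bound holds on every sequence of strongly connected directed graphs, with the flooding time in place of $\chi$. The algorithm uses exact gradients. Its messages carry up to about one vector per client, and far fewer if the graphs are known in advance. On a worst-case network, we prove a lower bound for zero-respecting algorithms that matches up to the subpolynomial and logarithmic factors. The same method minimizes a smooth strongly convex sum of $m$ terms in about $1+\sqrt{\kappa/m}$ sequential passes after a single shuffle.

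## I. Introduction

In Decentralized Federated Learning (DFL), clients with different data train one model by talking to their current neighbors. Li et al. [1] proposed DFedCata, which adds the two parts of Catalyst [2], a Moreau envelope and Nesterov extrapolation, to gossip averaging. They ask how to obtain fast convergence and good generalization under heterogeneous data, and they argue that convergence need not depend on the spectral gap.

Worst-case theory says that the network is expensive. Up to logarithms, strongly convex problems take $\sqrt{\chi\kappa}$ rounds on a fixed graph [3] and $\chi\sqrt\kappa$ rounds on changing graphs [4]. Both lower bounds, however, put conflicting clients at carefully chosen nodes. The experiments of [1] use changing graphs, but split the data at random without regard to the network. This suggests the following question.

*How much acceleration is possible on an arbitrary changing network when the clients are heterogeneous but randomly placed?*

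We answer it for smooth strongly convex losses, up to subpolynomial and logarithmic factors. We assume that every graph is strongly connected and that the graphs do not depend on the placement. Let $D$ be the number of rounds needed to flood a message to all nodes. Omitting those factors, the round complexities on a worst-case network are as follows.

| Network class | Adversarial placement [4] | Random placement (this paper) |
|---|---|---|
| Inverse spectral gap at most $\chi$ | $\chi\sqrt\kappa$ | $\chi+\sqrt{\chi\kappa}$ |
| Flooding time at most $D$ | $D\sqrt\kappa$ | $D+\sqrt{D\kappa}$ |

Message size is unrestricted in both columns, and the lower bounds are for zero-respecting algorithms. We make three contributions.

- **Algorithm.** RelayCata attains the new bound on every such network, without knowing future graphs (Theorem 1). It combines nested Catalyst loops with recursive cross-fitting.
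- **Lower bound.** Both $D$ and $\sqrt{D\kappa}$ are necessary, even for quadratics on undirected graphs (Theorem 2).
- **Consequences.** Sequential passes over one shuffle attain the optimal finite-sum rate up to the same factors (Corollary 2). This removes the restriction to least squares or to $\kappa\lesssim\sqrt m$ in Shamir's single-shuffle guarantees [6]. We also bound the population risk for convex, smooth, Lipschitz losses (Corollary 3).

## II. Related Work

**Decentralized Federated Learning.** The closest result is that of Kovalev et al. [4], who prove that $\chi\sqrt\kappa\log(1/\epsilon)$ is optimal on changing networks; see also [5]. Their lower bound allows arbitrarily long messages. Our Theorem 2 adapts their rotating star to random placement. Recent work on fixed networks gives near-optimal stochastic rates [7] and bounds for decentralized SGD that use the full spectrum [8]. Networks that are connected in every round are studied in [9].

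**Acceleration Techniques.** We use Catalyst [2] and the gradient differences of SVRG [10]. Nesting accelerated solvers comes from recursive preconditioning [11], and nested batches appear in [12]. Jin et al. [13] show that samples can be reused across accurately solved subproblems after a small perturbation. Our outer loop uses their principle, with random rounding as in [14]. The difficulty here is to obtain that accuracy when sampled clients cannot be contacted again quickly.

**Convergence and Generalization with Randomly Assigned Data.** Lee et al. [15] use random partitions together with extra data sampled with replacement. Statistical preconditioning [16] relies on Hessian concentration and repeated access to one sample. Shamir [6] analyzes SVRG after a single shuffle for regularized least squares. He notes that, for general losses, his analysis only reaches $\kappa\lesssim\sqrt m$, where sampling with and without replacement are nearly indistinguishable. We pass this barrier by applying cross-fitting, a device from statistics [17], recursively. Our risk bound uses the standard stability argument [18].

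## III. Methodology

### A. Notations and Problem Setup

There are $m\ge2$ labeled nodes $\mathcal N=\{1,\dots,m\}$ and fixed losses $f_1,\dots,f_m:\mathbb R^d\to\mathbb R$. A permutation $\pi$, the *placement*, gives node $v$ access to $\nabla f_{\pi(v)}$. The placement never changes. In round $t$, nodes compute locally and send messages along the edges of a directed graph $\mathcal G_t$.

Let $x^\star$ minimize $f=\frac1m\sum_i f_i$, and let $|\cdot|$ be the Euclidean norm. All nodes start at $0$. Each must output an *$\epsilon$-solution*, meaning a point $x$ with $|x-x^\star|\le\epsilon|x^\star|$.

The losses are $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$. For the algorithm we rescale so that $L=1$. Then $\phi_i=f_i-\frac\mu2|\cdot|^2$ is convex and $1$-smooth. For a nonempty set $A$ of nodes and $\lambda>0$, put
$$
\Delta_A^\lambda(x,a)=\frac1{|A|}\sum_{v\in A}\big(\nabla\phi_{\pi(v)}(x)-\nabla\phi_{\pi(v)}(a)\big)+\lambda(x-a).
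$$

### B. RelayCata Algorithm

We first describe a sequential program that makes two kinds of request. A *global average* takes one vector from every node. A *level-$j$ batch* takes one vector from each of $n_j$ unused nodes and marks those nodes used.

The integers $q,J,k,N$ are specified in Appendix A. Set
$$
\lambda_j=q^{1-j},\quad n_j=q^{j+11},\quad T=\lceil8\sqrt q\ln q\rceil+1,\quad Q=\lambda_J\kappa,\quad \beta(\rho)=\frac{\sqrt\rho-1}{\sqrt\rho+1}.
$$

**Algorithm 1: RelayCata.** Set $x_{-1}=x_0=0$. For $t=0,\dots,N-1$:

1. Mark all nodes unused. Set $y=x_t+\beta(Q)(x_t-x_{t-1})$.
2. Define $G_v(x)=\nabla f_{\pi(v)}(x)+(\lambda_J-\mu)(x-y)$.
3. Compute $\nabla f(y)$ by a global average. Set $h=|\nabla f(y)|/(6Q\sqrt d)$.
4. Compute $u=\mathrm{Cross}_k$.
5. Draw $\omega_t$ uniformly from $[0,1)$. Set $x_{t+1}=h\lfloor u/h+\omega_t\mathbf 1\rfloor$ coordinatewise, or $x_{t+1}=u$ if $h=0$.

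The output is $x_N$.

**Procedure $\mathrm{Cross}_i$.** If $i=0$, return $y$. Otherwise:

1. Compute $x'=\mathrm{Cross}_{i-1}$. Let $U'$ be the union of the batches of this call.
2. Compute $x''=\mathrm{Cross}_{i-1}$ by a second call, which receives new batches.
3. Compute the global average $g=\frac1m\big(\sum_{v\notin U'}G_v(x')+\sum_{v\in U'}G_v(x'')\big)$.
4. Return $\mathrm{Solve}_J(x',g)$.

**Procedure $\mathrm{Solve}_j(a,g)$.** If $j=0$, return $a-g/q$. Otherwise, using local variables, set $\gamma=(q-1)\lambda_j$ and $x_{-1}=x_0=a$. For $t=0,\dots,T-1$:

1. Set $y_t=x_t+\beta(q)(x_t-x_{t-1})$ and $u=x_t$.
2. Repeat eight times: request a level-$j$ batch $B$, set $r=g+\Delta_B^{\lambda_j}(u,a)+\gamma(u-y_t)$, and replace $u$ by $\mathrm{Solve}_{j-1}(u,r)$.
3. Set $x_{t+1}=u$.

Return $x_T$.

**Running the program on the network.** If $J\ge1$, each node first draws an independent uniform color in $\{1,\dots,J\}$. Only nodes of color $j$ may join level-$j$ batches.

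A *token* is a copy of the program's state, including its used nodes, that is waiting for a request to be answered. Tokens are ranked by a longest-chain rule: more completed requests first, then earlier creation, then smaller label of the creator. Node 1 holds the initial token. In each round, every node does the following.

1. If it may answer its token's request and has not done so, it attaches its reply.
2. It sends its token and the attached replies to its out-neighbors.
3. It keeps the highest-ranked token it has seen and merges the replies to that token.
4. If it has enough replies, it runs the program up to the next request, which creates a new token. For a batch it uses the $n_j$ replies with the smallest labels.

Thus the routes and batches of all tokens depend only on the graphs and the colors.

## IV. Theoretical Analysis

### A. Definition and Assumptions

**Definition 1 (Reachability).** Suppose that $v$ holds a message at the end of round $s$. Let $\Gamma(v,s,t)$ be the set of nodes that can hold it at the end of round $s+t$. A message may wait, and it crosses at most one edge per round.

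**Definition 2 (Zero-respecting algorithms).** A node *knows* a coordinate once that coordinate is nonzero in a gradient it has computed or in a vector it has received. An algorithm is zero-respecting if nodes only query, send and output vectors supported on coordinates they know. Local computation and message size are unrestricted.

This class contains the span methods of [3], [4]. It also contains RelayCata, since rounding preserves zeros.

**Assumption 1 (Losses).** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$.

**Assumption 2 (Network).** Every $\mathcal G_t$ is strongly connected. An integer $D\le m$ satisfies $\Gamma(v,s,D)=\mathcal N$ for all $v,s$.

**Assumption 3 (Random Placement).** The losses and the graph sequence are fixed first, and $\pi$ is then drawn uniformly.

The nodes know $m,D,L,\mu$. Strong connectivity gives
$$
|\Gamma(v,s,t)|\ge\min\{m,t+1\},\tag{1}
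$$
so $D=m$ is always valid. After conditioning on the multiset of losses, Assumption 3 covers all exchangeable clients that are independent of the network. An example is clients with independent Dirichlet class proportions.

### B. Optimization Analysis

**Primary Challenges.** A global average costs $2D$ rounds. To reach $\sqrt{D\kappa}$, we must solve a proximal problem of condition number about $D$ in about that time. There are two obstacles.

First, fresh clients are expensive. By (1), reaching an unused node is only guaranteed after as many rounds as there are used nodes. In $D$ rounds this yields only about $\sqrt D$ steps of sequential SGD. We show that $b$ successive disjoint batches of size $n$ cost about $b^2n$ rounds. Nested Catalyst needs about $\sqrt{D/n}$ batches of each size $n$, so every level costs about $D$.

Second, an iterate may overfit the clients that produced it, and fresh clients cannot predict their gradients there. Cross-fitting has those clients evaluate at a second estimate built from other batches.

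For $\epsilon,\delta\in(0,1/4]$ and sufficiently large absolute constants $\ell_0,C$, define
$$
\ell=\max\Big\{\ell_0,\ \ln\frac{md\kappa\ln(1/\epsilon)}{\delta}\Big\},\qquad \Xi=\exp\big(C\sqrt{\ell\ln\ell}\big).
$$

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-\delta$, RelayCata gives every node the same $\epsilon$-solution within*
$$
\Xi\,\big(D+\sqrt{D\kappa}\big)\ln(1/\epsilon)
$$
*rounds. Each node evaluates at most two gradients per round. A message contains at most $m+O(\sqrt\ell)$ vectors, besides labels and counters. If the nodes know the graphs in advance and share random bits, $O(\sqrt\ell)$ vectors suffice.*

**Corollary 1.** *Let Assumptions 1 and 3 hold. Suppose that each $\mathcal G_t$ supports a symmetric doubly stochastic matrix $W_t$ with $\|W_t-\frac1m\mathbf 1\mathbf 1^\top\|_{\rm op}\le1-1/\chi$, where $\chi$ is known. Then Theorem 1 holds with $\Xi(\chi+\sqrt{\chi\kappa})\ln(1/\epsilon)$ rounds.*

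**Theorem 2.** *Let $m\ge8$, $2\le D\le m$, $\kappa\ge2$ and $\epsilon\le1/4$. There are undirected graphs satisfying Assumption 2 and quadratics satisfying Assumption 1, in dimension $O(\sqrt\kappa\ln(1/\epsilon))$, with the following property. For at least three quarters of the placements, every zero-respecting algorithm needs*
$$
\Omega\big(D+\sqrt{D\kappa}\,\ln(1/\epsilon)\big)
$$
*rounds to give all nodes an $\epsilon$-solution. The graphs satisfy the condition of Corollary 1 with $\chi=m$.*

**Remark 1.** Taking $D=m$ in Theorem 2 shows that Corollary 1 is also almost optimal. For example, let $\kappa=\chi=m$, let $d$ be polynomial in $m$, and fix $\epsilon$ and $\delta$. Adversarial placement requires $\Omega(m^{3/2})$ rounds, while random placement takes $m^{1+o(1)}$.

**Corollary 2 (Single shuffle).** *Let losses satisfying Assumption 1 be stored in one uniformly random order. With probability at least $1-\delta$, an $\epsilon$-solution can be computed in*
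$$
\Xi\,\big(1+\sqrt{\kappa/m}\big)\ln(1/\epsilon)
$$
*forward passes in that order. The method stores $O(\sqrt\ell)$ vectors and evaluates at most two gradients per loss in each pass.*

**Remark 2.** Up to the factor $\Xi\ln(1/\epsilon)$, this is the gradient count $m+\sqrt{m\kappa}$, which is optimal even with random access [19].

### C. Generalization Analysis

Let client $i$ hold $S$ samples from a distribution $\mathcal D_i$, all samples being independent. Let $F$ be the average of the clients' population risks.

**Corollary 3.** *Suppose that the loss of every sample is convex, $L$-smooth and $L_G$-Lipschitz, and that $F$ has a minimizer of norm at most $B_0$. Under Assumptions 2–3, all nodes can compute $\hat x$ with*
$$
\mathbb E F(\hat x)-\min F\le\frac{3L_GB_0}{\sqrt{mS}}
$$
*in $O\big(\Xi\,(D+\sqrt{DLB_0/L_G}\,(mS)^{1/4})\ln(4mS)\big)$ rounds. Here $\Xi$ is evaluated at $\epsilon=\delta=1/(4mS)$ and $\kappa=1+LB_0\sqrt{mS}/(2L_G)$.*

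## V. Discussion

### A. The spectral gap and the convergence rate

Random placement reduces the factor multiplying $\sqrt\kappa$ from $\chi$ to $\sqrt\chi$. Theorem 2 shows that this remaining factor is necessary on changing networks. We do not use the gap-free bound in Theorem 1 of [1]. Its proof replaces $x_{i,0}^t-\bar x^t$ by $\beta(\bar x^t-\bar x^{t-1})$, which drops the disagreement between clients.

### B. Limitations

The results are asymptotic. The factor $\Xi$ is large at practical sizes, and we report no experiments. We do not treat non-convex losses, noisy gradients, or graphs chosen after seeing the placement. Optimality is over a class of networks, and a particular network may allow a faster method. We leave open whether $\Xi$ can be made polylogarithmic, and whether short messages suffice when future graphs are unknown.

## VI. Conclusion

For smooth strongly convex clients on networks that are strongly connected in every round, one random placement lowers the round complexity from $D\sqrt\kappa$ to $D+\sqrt{D\kappa}$, up to subpolynomial and logarithmic factors. Catalyst contributes twice: it accelerates the outer problem, and it reduces the number of fresh batches to what connectivity alone can supply.

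## Appendix: Proof of the Theoretical Analysis

Part A fixes the parameters. Part B proves that the sequential program is accurate, and Part C bounds its running time on the network. Part D proves the lower bound, and Part E proves the risk bound.

### A. Parameters

Let
$$
q=\big\lceil e^{\sqrt{\ell\ln\ell}}\big\rceil,\qquad \bar J=\lfloor\log_q\kappa\rfloor,\qquad N(\rho)=\big\lceil4\sqrt\rho\,\ln(\sqrt{2\rho}/\epsilon)\big\rceil .
$$
Let $k$ be the least integer with
$$
24\,N(q\kappa)\,d\kappa^2q^{-k/2}\le\delta,\tag{2}
$$
and put $H=4(\bar J+1)\,4^k(80\ln q)^{2\bar J}q^{13}$. Let $J$ be the largest integer in $\{1,\dots,\bar J\}$ with $Hq^J\le D$, and let $J=0$ if there is none. Finally, set $N=N(Q)$.

For large $\ell_0$ we have $q\ge\max\{25,\ell\}\ge J$. Since $\ln N(q\kappa)=O(\ell)$, both $k$ and $\bar J$ are $O(\sqrt{\ell/\ln\ell})$. Hence $q$, $2^k$ and $H$ are all $\exp(O(\sqrt{\ell\ln\ell}))$.

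We have $q\le Q\le q\kappa$. Maximality of $J$ gives $q^{J+1}>\min\{\kappa,D/H\}$, so $Q\le q^2\max\{1,H\kappa/D\}$. Therefore
$$
N\le\exp\big(O(\sqrt{\ell\ln\ell})\big)\big(1+\sqrt{\kappa/D}\big)\ln(1/\epsilon).\tag{3}
$$

One outer step makes $2^k$ global averages and $2^k-1$ calls to $\mathrm{Solve}_J$. For $1\le j\le J$, it requests at most $b_j=2^k(8T)^{J-j+1}$ batches of level $j$. Since $8T\le80\sqrt q\ln q$,
$$
4Jq\,b_j^2n_j\le Hq^J\le D\le m.\tag{4}
$$
In particular, the batches of one outer step cover at most $m/q$ nodes.

### B. Proofs for the Optimization Error

In this part the batches are fixed sets of nodes, disjoint within each outer step. We write $\|Z\|=(\mathbb E_\pi|Z|^2)^{1/2}$. A random vector is *$U$-determined* if it is a function of the restriction of $\pi$ to the node set $U$.

#### 1) Important Lemmas

**Lemma 1 (Fresh sets agree).** *Let $x,a$ be $U$-determined. Let $A,B$ be disjoint from $U$, each with at least $n$ nodes. They may overlap each other. Then*
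$$
\|\Delta_B^\lambda(x,a)-\Delta_A^\lambda(x,a)\|\le(\lambda n)^{-1/2}\|\Delta_A^\lambda(x,a)\|.
$$

*Proof.* Assume $A\ne B$. For $v\notin U$, let $d_v=\nabla\phi_{\pi(v)}(x)-\nabla\phi_{\pi(v)}(a)$. Given $\pi|_U$, these vectors are exchangeable. Put $s=\mathbb E|d_v|^2$ and $c=\mathbb E\langle d_u,d_v\rangle$ for $u\ne v$, so that $|c|\le s$.

The weights $w=\mathbf 1_B/|B|-\mathbf 1_A/|A|$ sum to zero and satisfy $|w|^2\le2/n$. Thus
$$
\mathbb E\Big|\sum_vw_vd_v\Big|^2=(s-c)|w|^2\le4s/n.
$$
Let $d_A$ be the average of $d_v$ over $A$. Convexity and $1$-smoothness give $|d_v|^2\le\langle d_v,x-a\rangle$. Averaging over $A$,
$$
s\le\mathbb E\langle d_A,x-a\rangle\le\frac1{4\lambda}\mathbb E|d_A+\lambda(x-a)|^2.
$$
Combining the two displays proves the lemma. ∎

The next lemma is a standard form of the Catalyst analysis [2], [20].

**Lemma 2 (Catalyst with errors).** *Let $P$ be differentiable and $\alpha$-strongly convex, with minimizer $x_P$. For $\rho>1$, put $\gamma=(\rho-1)\alpha$ and $\mathrm{prox}(y)=\arg\min_x\{P(x)+\frac\gamma2|x-y|^2\}$. Suppose that $x_{-1}=x_0$ and*
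$$
y_t=x_t+\beta(\rho)(x_t-x_{t-1}),\qquad x_{t+1}=\mathrm{prox}(y_t)+e_t.
$$
*Then there are numbers $\Phi_t$ that bound $|x_t-x_P|$, $|y_t-x_P|$ and $|y_t-\mathrm{prox}(y_t)|$, and satisfy*
$$
\Phi_0\le\sqrt{2\rho}\,|x_0-x_P|,\qquad \Phi_{t+1}\le\Big(1-\frac1{2\sqrt\rho}\Big)\Phi_t+\sqrt{2\rho}\,|e_t|.
$$

*Proof.* Let $\tau=\rho^{-1/2}$, and let $M$ be the Moreau envelope divided by $\gamma$. It is $1$-smooth and $\tau^2$-strongly convex, with $\nabla M(y)=y-\mathrm{prox}(y)$. Translate so that $x_P=0$ and $M(0)=0$. Define
$$
z_t=x_{t-1}+(x_t-x_{t-1})/\tau,\qquad E_t=2M(x_t)+\tau^2|z_t|^2,\qquad\Phi_t=\sqrt{E_t}/\tau.
$$
Then $|x_t|,|z_t|\le\Phi_t$. Since $y_t=(x_t+\tau z_t)/(1+\tau)$, also $|\nabla M(y_t)|\le|y_t|\le\Phi_t$. Moreover $E_0\le2|x_0|^2$.

First suppose that $e_t=0$. Put $g=\nabla M(y_t)$ and
$$
w=\big(y_t-(1-\tau)x_t\big)/\tau=\tau y_t+(1-\tau)z_t,
$$
so that $\tau z_{t+1}=\tau w-g$. For every $u$,
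$$
M(x_{t+1})\le M(u)+\langle g,y_t-u\rangle-\tfrac12|g|^2-\tfrac{\tau^2}2|y_t-u|^2.
$$
Combine the cases $u=x_t$ and $u=0$ with weights $1-\tau$ and $\tau$, and add $\frac12|\tau w-g|^2$. This gives
$$
E_{t+1}\le2(1-\tau)M(x_t)+\tau^2\big(|w|^2-\tau|y_t|^2\big)\le(1-\tau)E_t,
$$
where the last step uses convexity of $|\cdot|^2$.

Since $|\nabla M|^2\le2M$, the function $\sqrt{2M}$ is $1$-Lipschitz. An error $e_t$ therefore changes each of $\sqrt{2M(x_{t+1})}$ and $\tau|z_{t+1}|$ by at most $|e_t|$. Hence $\sqrt{E_{t+1}}\le(1-\tau/2)\sqrt{E_t}+\sqrt2|e_t|$. ∎

#### 2) One outer step

Fix an outer step with a deterministic center $y$. Let $V$ be the set of nodes that lie in none of its batches. The set $V$ appears only in the analysis. If $J\ge1$, then (4) gives $|V|\ge m-m/q\ge n_J$.

**Lemma 3 (Nested Catalyst).** *Let $a,g$ be $U$-determined, where $U$ is disjoint from $V$ and from the batches of the call $x=\mathrm{Solve}_j(a,g)$. Then $x$ is determined by the union of $U$ and these batches, and*
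$$
\|g+\Delta_V^{\lambda_j}(x,a)\|\le\|g\|/q.
$$

*Proof.* The call reads only its inputs and its batches, which proves the first claim. For the second we use induction on $j$. If $j=0$, then $g+\lambda_0(x-a)=0$. The remaining gradient difference has length at most $|x-a|=|g|/q$.

Let $j\ge1$, $\lambda=\lambda_j$ and $\sigma=\|g\|$. For each placement, let $P$ be a $\lambda$-strongly convex function with
$$
\nabla P(u)=g+\Delta_V^\lambda(u,a).
$$
Then $|a-x_P|\le|g|/\lambda$. Apply Lemma 2 for each placement, with $\rho=q$. Put $R_t(u)=\nabla P(u)+\gamma(u-y_t)$. Strong convexity gives $|u-\mathrm{prox}(y_t)|\le|R_t(u)|/(q\lambda)$, and hence
$$
|\nabla P(u)|\le|R_t(u)|+\gamma|u-y_t|\le2|R_t(u)|+q\lambda\Phi_t.\tag{5}
$$

We show by induction on $t$ that
$$
\|R_t(x_{t+1})\|\le q^{-3}\sigma.\tag{6}
$$
Suppose that (6) holds before step $t$. Then $\lambda\|e_s\|\le q^{-4}\sigma$ for $s<t$. By Lemma 2 and the triangle inequality, for $s\le t$,
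$$
\lambda\|\Phi_s\|\le\big(\sqrt{2q}\,e^{-s/(2\sqrt q)}+3q^{-3}\big)\sigma\le q\sigma.\tag{7}
$$
It follows that $\|\nabla P(x_t)\|\le2q^2\sigma$. For $t\ge1$ this is (5) at step $t-1$, and for $t=0$ we have $\nabla P(x_0)=g$. Since $|x_t-y_t|\le2\Phi_t$, we obtain $\|R_t(x_t)\|\le4q^2\sigma$.

Consider one of the eight repetitions, taking $u$ to $u'$, and put $\xi=r-R_t(u)$. Both $u$ and $a$ are determined by nodes outside $B\cup V$, and $\lambda n_j=q^{12}$. Lemma 1, (5) and (7) give
$$
\|\xi\|\le q^{-6}\|\nabla P(u)-g\|\le2q^{-6}\big(\|R_t(u)\|+q^2\sigma\big).
$$
Because $\lambda+\gamma=\lambda_{j-1}$,
$$
R_t(u')=r+\Delta_V^{\lambda_{j-1}}(u',u)-\xi.
$$
The inputs $u,r$ are determined by $U$ and the batches read so far, so the lemma for $j-1$ applies. It yields
$$
\|R_t(u')\|\le\frac{\|r\|}q+\|\xi\|\le\frac2q\|R_t(u)\|+4q^{-4}\sigma.
$$
After eight repetitions, the residual is at most
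$$
\big((2/q)^8\cdot4q^2+8q^{-4}\big)\sigma\le12q^{-4}\sigma\le q^{-3}\sigma.
$$
This proves (6).

Finally, (7) and the choice of $T$ give $\lambda\|\Phi_{T-1}\|\le4q^{-3}\sigma$. By (5), $\|\nabla P(x_T)\|\le(2q^{-3}+4q^{-2})\sigma\le\sigma/q$. ∎

Let $p$ minimize $f(x)+\frac{\lambda_J-\mu}2|x-y|^2$. It does not depend on $\pi$, and $\sum_vG_v(p)=0$.

**Lemma 4 (Cross-fitting).** *The output $u$ of $\mathrm{Cross}_k$ satisfies $\|u-p\|\le2\kappa q^{-k/2}|y-p|$.*

*Proof.* Write $\Delta_A=\Delta_A^{\lambda_J}$. We show by induction that the output $x$ of any call to $\mathrm{Cross}_i$ is determined by the batches of that call, and that
$$
\|\Delta_V(x,p)\|\le\varepsilon_i:=(5/q)^i(1+\lambda_J)|y-p|.
$$
For $i=0$, the output is the deterministic point $y$, and the bound follows from smoothness.

For $i\ge1$, let $U'$ and $U''$ be the unions of the batches of the two recursive calls. They are disjoint. We have
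$$
\sum_{v\notin U'}G_v(x')=\sum_{v\in\mathcal N}G_v(x')-\sum_{v\in U'}G_v(x'),
$$
and the map $\sum_{v\in\mathcal N}G_v$ does not depend on $\pi$. So $g$ is $(U'\cup U'')$-determined, although every node contributes to it. Lemma 3 now gives the claim about $x$ being determined by the batches of the call.

Let $\theta=|U'|/m\le1/q$. Subtracting $\frac1m\sum_vG_v(p)=0$ gives
$$
g=(1-\theta)\Delta_{\mathcal N\setminus U'}(x',p)+\theta\Delta_{U'}(x'',p),
$$
where the second term is absent if $U'$ is empty.

If $J=0$, then $V=\mathcal N$ and $g=\Delta_V(x',p)$. Suppose that $J\ge1$. The sets $\mathcal N\setminus U'$ and $V$ avoid $U'$, which determines $x'$. The sets $U'$ and $V$ avoid $U''$, which determines $x''$. Each of these sets has at least $n_J$ nodes when it is nonempty. Lemma 1 therefore replaces each average by the average over $V$, with error at most $q^{-6}\varepsilon_{i-1}$. In both cases,
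$$
\|g-\Delta_V(x',p)\|\le(q^{-6}+2\theta)\varepsilon_{i-1}\le3\varepsilon_{i-1}/q.
$$
In particular, $\|g\|\le2\varepsilon_{i-1}$. Now
$$
\Delta_V(x,p)=\big[g+\Delta_V(x,x')\big]+\big[\Delta_V(x',p)-g\big].
$$
By Lemma 3, this has norm at most $5\varepsilon_{i-1}/q=\varepsilon_i$, completing the induction.

To finish, use $|\Delta_V(u,p)|\ge\lambda_J|u-p|$, $\lambda_J\ge1/\kappa$ and $5/q\le q^{-1/2}$. ∎

#### 3) Reusing the placement

**Lemma 5.** *With probability at least $1-\delta/2$, the output $x_N$ is an $\epsilon$-solution.*

*Proof.* Define an ideal run that uses the same shifts $\omega_t$, but replaces $\mathrm{Cross}_k$ by the exact proximal point $p$. This run does not depend on $\pi$.

Apply Lemma 2 to it, with $P=f$ and $\rho=Q$. Its rounding error at step $t$ is at most $h\sqrt d=|\nabla f(y)|/(6Q)\le\Phi_t/(6Q)$. Hence
$$
\Phi_{t+1}\le\Big(1-\frac1{4\sqrt Q}\Big)\Phi_t.
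$$
By the choice of $N$, the ideal output is an $\epsilon$-solution.

For each $t$, consider running $\mathrm{Cross}_k$ at the *ideal* center, with the batches of step $t$. Condition on $\omega_0,\dots,\omega_{t-1}$. The center is then deterministic and $\pi$ is still uniform, so Lemma 4 applies. If $h=0$, then $u=p=y$. Otherwise, one coordinate of $u$ and $p$ rounds differently with probability at most their difference divided by $h$. Since $|y-p|\le|\nabla f(y)|/\lambda_J$, the probability that any coordinate rounds differently is at most
$$
\frac{\sqrt d\,\|u-p\|}{h}\le12d\kappa^2q^{-k/2}.
$$
By (2) and a union bound, with probability at least $1-\delta/2$ this happens at no step. On that event the actual and ideal runs coincide, by induction on $t$. ∎

### C. Proofs for the Number of Rounds

Replies may be unable to return to the sender quickly. The next lemma shows that many of them do meet at some node.

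**Lemma 6 (Scatter and gather).** *For every $v,s$ and every integer $1\le t\le m$, there are an integer $1\le i\le\log_2m$, a node $w$ and a set $A\subseteq\Gamma(v,s,it)$ such that $|A|\ge t/2$ and $w\in\Gamma(u,s+it,t)$ for all $u\in A$.*

*Proof.* Let $S_i=\Gamma(v,s,it)$. Since $|S_1|\ge2$ and all these sets have at most $m$ nodes, some $i\le\log_2m$ satisfies $|S_{i+1}|\le2|S_i|$. By (1), each $u\in S_i$ reaches at least $t$ nodes in the next $t$ rounds, and they all lie in $S_{i+1}$. Some $w\in S_{i+1}$ is therefore reached from at least $t|S_i|/|S_{i+1}|\ge t/2$ nodes of $S_i$. ∎

**Proof of Theorem 1.** Let
$$
t_{\max}=ND\big(2^{k+1}+\log_2(2m)\big)+D.
$$
By (3), this is at most the stated number of rounds.

*Colors.* For each node $v$, time $s\le t_{\max}$ and level $1\le j\le J$, fix the set $A$ given by Lemma 6 with $t=t_j:=4Jb_jn_j$. By (4), $t_j\le m$. These sets depend only on the graphs.

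The number of nodes of color $j$ in $A$ is binomial with mean at least $2b_jn_j$. By the Chernoff bound, it is below $b_jn_j$ with probability at most $e^{-q^{12}/4}$. There are $e^{O(\ell)}$ triples $(v,s,j)$, and $q\ge\ell$. So, for large $\ell_0$, all these sets contain at least $b_jn_j$ nodes of color $j$ with probability at least $1-\delta/2$. Fix such colors.

*Progress.* Suppose that $s$ is the first time at which a token has completed a given number of requests. Consider the highest-ranked such token, created at a node $v$. It outranks all other tokens until some token completes one more request. Until then, it and its replies spread along every available route.

If its request is a global average, every node holds the token after $D$ rounds. After $D$ more rounds, every node holds all replies.

If its request is a level-$j$ batch, it has used at most $(b_j-1)n_j$ nodes of color $j$ in its current outer step. The set $A$ therefore contains at least $n_j$ nodes that may reply. Their replies meet at $w$ within $t_j\log_2(2m)$ rounds.

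In either case, some token completes one more request within the stated time. All tokens follow the same list of request types. By (4) and $J\le q$, one outer step takes at most
$$
2^{k+1}D+\log_2(2m)\sum_{j=1}^J4Jb_j^2n_j\le D\big(2^{k+1}+\log_2(2m)\big)
$$
rounds. The highest-ranked finished token reaches all nodes in $D$ further rounds, hence by time $t_{\max}$.

*Accuracy.* This token and its ancestors form one execution of the sequential program. Its batches, and the nodes that draw its shifts, are fixed by the graphs and colors. Lemma 5 applies, so the total failure probability is at most $\delta$.

*Resources.* A reply needs at most two gradients. A token stores $O(k+J)=O(\sqrt\ell)$ vectors and carries at most $m$ replies.

If the graphs and colors are known, the nodes can identify the winning execution in advance and forward only its tokens. For each request, consider the node and time at which it is completed. From every node and time that can reach this destination, fix one next hop toward it, with waiting allowed. Summing replies along these routes adds only one vector to each message. ∎

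**Proof of Corollary 1.** Each $W_t$ is irreducible, so each graph is strongly connected. A product of $t$ consecutive matrices differs from $\frac1m\mathbf 1\mathbf 1^\top$ by at most $e^{-t/\chi}$ in operator norm. For $t\ge\chi\ln(2m)$, all its entries are therefore positive. Apply Theorem 1 with $D=\min\{m,\lceil\chi\ln(2m)\rceil\}$, and absorb the logarithm into $\Xi$. ∎

**Proof of Corollary 2.** Regard storage positions as nodes, and choose the parameters with $D=m$. Within an outer step, take the batches to be consecutive blocks of positions, in the order requested. They fit by (4). A global average takes one pass, and so does an entire call to $\mathrm{Solve}_J$. Thus $2^{k+1}N$ passes suffice. Apply (3) and Lemma 5. ∎

### D. Proof of Theorem 2

*Network.* Let $\nu=\min\{D-1,\lfloor m/8\rfloor\}$, so that $\nu\ge D/16$. Call nodes $1,\dots,\nu$ hubs. Every graph is a star, and the hubs take turns as its center in cyclic order.

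A message reaches the current center in one round. That hub is the center again $\nu$ rounds later, so flooding takes at most $\nu+1\le D$ rounds. If $\mathcal L$ is the Laplacian of the star, then $I-\mathcal L/m$ has eigenvalues $1$, $1-1/m$ and $0$. This gives $\chi=m$.

*Losses.* We split Nesterov's chain [20] between two small groups of clients. Put
$$
n=\Big\lfloor\frac m{8\nu}\Big\rfloor,\qquad c=\frac{(\kappa-1)n}{2m}\ge\frac\kappa{64\nu},\qquad K=\Big\lfloor\sqrt c\,\ln\frac1{2\epsilon}\Big\rfloor,\qquad d=2K+2.
$$
Let $r\in(0,1)$ solve $(1-r)^2/r=1/c$. Then $\ln(1/r)\le r^{-1/2}-r^{1/2}=c^{-1/2}$.

In this part $x_l$ denotes a coordinate, with the convention $x_0=1$. Define the links
$$
\psi_l(x)=(x_{l-1}-x_l)^2\quad(1\le l\le d),\qquad\psi_{d+1}(x)=(1-r)x_d^2.
$$
Every loss contains the term $\frac12|x|^2$. A group of $n$ clients adds $\frac{\kappa-1}4\sum_{l\text{ odd}}\psi_l$, and a second group of $n$ clients adds $\frac{\kappa-1}4\sum_{l\text{ even}}\psi_l$. Links of the same parity involve disjoint coordinates, so all losses are $1$-strongly convex and $\kappa$-smooth.

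The average loss is $\frac12|x|^2+\frac c2\sum_l\psi_l$. Its stationarity equations are solved by $x_l^\star=r^l$. Any $x$ supported on the first $K$ coordinates satisfies
$$
|x-x^\star|^2\ge r^{2K}\sum_{l=1}^{d-K}r^{2l}\ge\tfrac12r^{2K}|x^\star|^2\ge2\epsilon^2|x^\star|^2.\tag{8}
$$

*Propagation.* The probability that a member of either group sits at a hub is at most $2n\nu/m\le1/4$. Suppose that none does.

Coordinates become known in order, and coordinate $l$ is first known only to clients holding link $l$. Let this happen at time $s$. The centers of the next $\nu$ rounds are distinct. While waiting for its turn, a hub hears only from earlier centers, and its own gradients reveal no new coordinate. By induction, none of these $\nu$ centers knows coordinate $l$ when it sends as the center.

The holders of link $l+1$ belong to the other group, so they do not learn coordinate $l$ during these rounds. Hence coordinate $K+1$ is unknown before time $K\nu$. Moreover, the even group knows no coordinate before time $\nu$ and must output $0$ until then. By (8), the number of rounds is at least
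$$
\nu\max\{1,K\}\ge\frac\nu2\max\Big\{1,\sqrt c\,\ln\frac1{2\epsilon}\Big\}=\Omega\big(D+\sqrt{D\kappa}\,\ln(1/\epsilon)\big).\qquad∎
$$

An adversary can instead take $n=\lfloor m/4\rfloor$ and place both groups away from the hubs. The same argument then gives the bound $\Omega(D\sqrt\kappa\ln(1/\epsilon))$ of [4].

### E. Proof for the Generalization Error

Let $\hat F$ be the empirical risk, and put $\mu=2L_G/(B_0\sqrt{mS})$. Let $x_\mu$ minimize $\hat F+\frac\mu2|\cdot|^2$. Then $|x_\mu|\le L_G/\mu$.

By strong convexity, replacing one sample moves $x_\mu$ by at most $2L_G/(\mu mS)$. Replacing each sample in turn by an independent copy from the same distribution, as in [18], gives
$$
\mathbb E[F(x_\mu)-\hat F(x_\mu)]\le\frac{2L_G^2}{\mu mS}.
$$
Comparison with a minimizer of $F$ gives $\mathbb E\hat F(x_\mu)\le\min F+\mu B_0^2/2$. Therefore $\mathbb EF(x_\mu)-\min F\le2L_GB_0/\sqrt{mS}$.

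Condition on the samples, and apply Theorem 1 to the regularized losses with $\epsilon=\delta=1/(4mS)$. Project the output onto the ball of radius $L_G/\mu$. A node without a finished token at the deadline outputs $0$. The resulting point satisfies
$$
L_G\,\mathbb E|\hat x-x_\mu|\le(\epsilon+2\delta)\frac{L_G^2}\mu\le\frac{L_GB_0}{\sqrt{mS}}.
$$
Adding the two bounds and substituting $\kappa=1+L/\mu$ proves Corollary 3. ∎
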